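\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}

\title{The exact minimax rate in weighted Sobolev spaces of densities\\ and its adaptive attainment by Gaussian polynomial priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
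We study Bayesian estimation, under Hellinger loss, of a density $g_0\ge a$ with respect to $w(x)\,dx$ that lies in a ball of the weighted Sobolev space of order $p$. For every positive, continuous, piecewise monotone weight on a bounded or unbounded interval, we determine the minimax rate up to constants, uniformly in $a\in[0,1/2]$. It solves an explicit integral equation. For fixed $a$, it agrees with the rate $n^{-p/(2p+1)}$ stated by Luo and Luo (2026) only if the interval is bounded and $a>0$; otherwise that rate is unattainable. We prove an oracle inequality for Gaussian series lifted to a positive floor, and construct a sieve prior that attains the minimax rate for all $p$ and $a$ at once, with no logarithmic loss. Weights with polynomial tails are included. For the Jacobi, Laguerre and Hermite weights, a prior built from independent Gaussian coefficients on the orthogonal polynomials suffices. Under the stronger coefficient condition used by Luo and Luo, this prior improves their rate to $n^{-7p/(14p+4)}$.
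\end{abstract}

\section{Introduction}

A nonparametric prior for a density is commonly judged by how fast its posterior concentrates around the density $g_0$ that generated the observations $\bY^n=(Y_1,\dots,Y_n)$. The theorems of \citet{GGV} and \citet{SW} bound this speed in terms of entropy and prior mass. For series priors on a compact interval and densities bounded away from zero, they lead to the minimax rate $n^{-p/(2p+1)}$, where $p$ is the smoothness \citep{Scr}. This remains true when $p$ is unknown \citep{Huang,GLV,GZ}.

The picture changes when the density may vanish or the domain is unbounded. \citet{Birge} showed that Hellinger rates over smoothness classes on a compact set deteriorate when the lower bound is removed. \citet{PR} describe how pointwise rates depend on the size of the density. The effect of tails is studied by \citet{JL} and \citet{GL} under $L_r$ loss, and by \citet{Sart} under Hellinger loss with smoothness imposed on the square root of the density.

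Orthogonal polynomials with a weight $w$ offer a common parametrization for bounded and unbounded domains. \citet{LL} take $g_0$ to be a density with respect to $w(x)\,dx$ in the weighted Sobolev space $W^p_{2,w}$, and handle its zeros by a small upward shift. They state conditions for posterior convergence at the rate $n^{-p/(2p+1)}$ (their Theorems 3.1 and 3.5), which they take to be minimax. They also propose a Gaussian sieve prior depending on $p$ (their Theorem 4.1). Their analysis of this prior uses the stronger condition
\begin{equation}\label{eq:LL}
 \sum_{j} j^{7p}\gamma_j\theta_j^2<\infty ,
\end{equation}
where $g_0=\sum_j\theta_jq_j$ is the orthogonal expansion and $\gamma_j=\int q_j^2w$. They leave adaptation and polynomial tails open. More recently, \citet{NP} obtained adaptive rates for squared polynomial series, also for conditional densities. They impose smoothness on the square root. Their posterior rates are exact for positive, sufficiently smooth densities and lose a logarithm for bounded densities that may vanish. Their classes do not cover ours, whose members may be unbounded and need not have an equally smooth square root.

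In this paper we solve the problem for the weighted Sobolev classes themselves.
\begin{itemize}
\item[(1)] Over the densities $g_0\ge a$ in a sufficiently large ball of $W^p_{2,w}(I)$, the minimax Hellinger rate is the solution $\eps=\eps_n$ of
\begin{equation}\label{eq:rate}
 n\eps^2=\int_I\min\left\{\Big(\frac1{a\eps^2}\Big)^{\frac1{2p}},\ \Big(\frac{nw(x)}{\eps^2}\Big)^{\frac1{2p+1}},\ \frac{nw(x)}{\eps^2}\right\}dx ;
\end{equation}
see Theorem \ref{th:main} and Table \ref{tab}. In particular, the benchmark of \citet{LL} has to be corrected. On an unbounded interval it is unattainable even if $a>0$.
\item[(2)] One Gaussian polynomial sieve prior, depending only on $w$ and $n$, attains $\eps_n$ for every $p$, every $a$ and every radius (Theorem \ref{th:S}). The weight need not have any moments.
\item[(3)] A prior built from independent Gaussian coefficients on the $q_j$ attains $\eps_n$ for the Jacobi, Laguerre and Hermite weights (Theorem \ref{th:D}). For any weight with finite moments, it converges at the rate $n^{-7p/(14p+4)}$ under \eqref{eq:LL}. It reaches the rate of \citet{LL} already when $j^{7p}$ is replaced by $j^{4p}$.
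\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Weight & $a=0$ & fixed $a>0$\\
\midrule
bounded interval (Jacobi) & $n^{-\frac p{2p+2}}$ & $n^{-\frac p{2p+1}}$\\
$\log(1/w)\asymp|x|^\lambda$ (Laguerre, Hermite) & $n^{-\frac p{2p+2}}$ & $\{(\log n)^{1/\lambda}/n\}^{\frac p{2p+1}}$\\
$w\asymp|x|^{-\alpha}$, $\alpha>2p+1$ & $n^{-\frac p{2p+2}}$ & $n^{-\frac{p(\alpha-1)}{(2p+1)\alpha-1}}$\\
$w\asymp|x|^{-\alpha}$, $\alpha=2p+1$ & $n^{-\frac p{2p+2}}(\log n)^{\frac{2p+1}{4p+4}}$ & as for $a=0$\\
$w\asymp|x|^{-\alpha}$, $1<\alpha<2p+1$ & $n^{-\frac{\alpha-1}{2\alpha+2}}$ & as for $a=0$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax rate $\eps_n$. The conditions on $w$ refer to $|x|\to\infty$. For the constant weight, the first row is classical; see \citet{Birge}.}
\label{tab}
\end{table}

Several ingredients come from earlier work. Lifting the density is the idea of \citet{LL}; here the floor is random and depends on $x$. Model weights that depend on $n$ and penalize complexity are due to \citet{Huang}, \citet{LV} and \citet{GLV}. Our penalty is the log-determinant familiar from Gaussian process prediction \citep{SKF}. The resulting bound is an analogue of the concentration function of \citet{VZ}. The lower bound uses Assouad's method \citep[Chapter 2]{Tsy}.

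Section \ref{sec:2} fixes the notation and examines equation \eqref{eq:rate}. Section \ref{sec:3} states the main theorem and proves the lower bound and the oracle inequality. The priors are constructed in Section \ref{sec:4}. Section \ref{sec:5} completes Table \ref{tab}, and Section \ref{sec:6} discusses what remains open.

\section{Notations and Preliminaries}\label{sec:2}

Let $I\subset\R$ be an open interval and $w>0$ a weight, normalized so that $\int_Iw=1$. Densities are taken with respect to $w(x)\,dx$, and integrals written without a differential are Lebesgue integrals. The observations are i.i.d.\ with density $g_0$, and $\PP_0,\E_0$ refer to their law. Except in Theorems \ref{th:oracle} and \ref{th:D}(1), we assume:
\begin{itemize}
\item[(W)] $w$ is positive and continuous on $I$, and $I$ is a finite union of intervals on each of which $w$ is monotone.
\end{itemize}
The weight may tend to $0$ or $\infty$ at a finite endpoint, and its tails are unrestricted.

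For a positive function $u$ and an interval $J\subset I$, put
\[
 \|f\|_u^2=\int_If^2u,\qquad \|f\|_{p,J}^2=\sum_{l=0}^p\int_J|f^{(l)}|^2w,\qquad d_H(g,g')=\|\sqrt g-\sqrt{g'}\|_w .
\]
The space with norm $\|\cdot\|_{p,J}$ is $W^p_{2,w}(J)$. For an integer $p\ge1$ and $0\le a\le1/2$, let
\[
 \G_a^p(R)=\Big\{g\ \Big|\ g\ge a,\ \int_Igw=1,\ \|g\|_{p,I}\le R\Big\}.
\]
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of ``large $n$'', may depend on $w$, the smoothness and $R$. They do not depend on $g_0$, nor on $a$ unless $a$ is said to be fixed.

\begin{definition}[posterior convergence rate]\label{def:attain}
Priors $\pi_n$ \emph{attain the rate} $\eps_n$ on a class if there is a constant $K$ such that, for large $n$ and all $g_0$ in the class,
\[
 \E_0\,\pi_n\big(d_H(g,g_0)>K\eps_n\mid\bY^n\big)\le5e^{-n\eps_n^2},\qquad \E_0\,d_H^2(\hat g_n,g_0)\le K^2\eps_n^2 ,
\]
where $\hat g_n$ is the posterior mean.
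\end{definition}

\begin{definition}[resolution function]\label{def:Lambda}
For $0\le a\le1$ and $t>0$, let
\[
 \Lambda_{a,t}(x)=\min\Big\{(at)^{-\frac1{2p}},\ \big(nw(x)/t\big)^{\frac1{2p+1}},\ nw(x)/t\Big\},
\]
where the first term is $\infty$ if $a=0$. We write $\eps_n^2=\eps_n^2(p,a)$ for the solution $t$ of $\int_I\Lambda_{a,t}=nt$.
\end{definition}

The integral is positive, continuous and nonincreasing in $t$, and is at most $n/t$. So the solution exists, is unique, and satisfies $\eps_n\le1$. By monotonicity, $\eps_n$ is nonincreasing in $a$, and $\int\Lambda_{a,t}\lesssim nt$ implies $\eps_n^2\lesssim t$; the same holds with $\gtrsim$. If $t\le n^{-2p/(2p+1)}$, then $\Lambda_{a,t}\ge n^{1/(2p+1)}$ on any fixed compact subinterval of $I$ for large $n$. Hence
\begin{equation}\label{eq:poly}
 n\eps_n^2\gtrsim n^{1/(2p+1)},
\end{equation}
and powers of $\log n$ are negligible against $n\eps_n^2$.

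\begin{lemma}\label{lem:zones}
Let $1/n\le t\le1$ and $\Lambda=\Lambda_{a,t}$. Divide $I$ into the \emph{tail} $\{w\le t/n\}$, the \emph{bulk} $\{t/n<w\le n\}$ and the \emph{peak} $\{w>n\}$.
\begin{itemize}
\item[(1)] The tail is a union of $O(1)$ intervals, and there $\Lambda=nw/t\le1$. Off the tail, $\Lambda\ge1$.
\item[(2)] The bulk is a disjoint union of $O(\log n)$ bounded intervals, on each of which $w$ and $\Lambda$ vary by a factor of at most $2$.
\item[(3)] The peak is a union of $O(1)$ intervals of length at most $1/n$, and $\int_{\{w>n\}}\Lambda\le1$.
\item[(4)] For $n\ge n_0(w)$, the set $E_t=\{w>t/n\}$ is a nonempty bounded interval.
\end{itemize}
\end{lemma}

\begin{proof}
By (W), the preimage under $w$ of an interval is a union of $O(1)$ intervals. Also, $\{w>u\}$ has length at most $1/u$. These facts and $at\le1$ give (1). For (2), use the sets $\{2^i<nw/t\le2^{i+1}\}$ and note that $nw/t\le n^3$ on the bulk. For (3), note that $\Lambda\le(n^2w)^{1/3}\le w$ on the peak. For (4), take a compact subinterval of $I$ on either side of which $w$ is monotone, and let $1/n$ be smaller than the minimum of $w$ on it.
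\end{proof}

For light tails, \eqref{eq:rate} can be solved uniformly in $a$.

\begin{lemma}\label{lem:light}
Put $\bar a=\max\{a,n^{-p/(p+1)}\}$ and $A=\bar a\,n^{p/(p+1)}$. If $I$ is bounded, let $T=1$. If $I$ is unbounded and $\log(1/w(x))\asymp|x|^\lambda$ as $|x|\to\infty$ for some $\lambda>0$, let $T=(1+\log A)^{1/\lambda}$. In both cases
\begin{equation}\label{eq:rho}
 \eps_n^2\asymp\rho:=\bar a^{-\frac1{2p+1}}\,(T/n)^{\frac{2p}{2p+1}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Theta(B)=1$ in the first case and $\Theta(B)=(1+\log B)^{1/\lambda}$ in the second. For fixed $\beta>0$,
\begin{equation}\label{eq:Theta}
 \int_I\min\{1,(Bw)^\beta\}\asymp\Theta(B),\qquad B\ge1 .
\end{equation}
This is clear in the first case. In the second, split the integral where $|x|$ is a suitable multiple of $\Theta(B)$.

Let $a\ge n^{-p/(p+1)}$ and $\ell=(a\rho)^{-1/(2p)}$, so that $\ell T=n\rho$. Deleting the third term from the minimum in $\Lambda_{a,\rho}$ changes its integral by at most $\int\min\{1,(nw/\rho)^{1/(2p+1)}\}\lesssim\Theta(n^2)=o(n\rho)$. What remains is
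\[
 \ell\min\{1,(Bw)^{1/(2p+1)}\},\qquad B=A^{\frac{2p+2}{2p+1}}T^{\frac1{2p+1}} .
\]
Since $\Theta(B)\asymp T$, we get $\int\Lambda_{a,\rho}\asymp\ell T=n\rho$, which proves \eqref{eq:rho}.

For smaller $a$ we have $\rho=n^{-p/(p+1)}$. The lower bound follows from monotonicity in $a$. The upper bound follows from $\int\Lambda_{a,\rho}\le(n/\rho)^{1/(2p+1)}\int w^{1/(2p+1)}\lesssim n\rho$.
\end{proof}

We shall also use the tests of Le Cam and Birg\'e.

\begin{lemma}[{\citealp[Proposition D.8]{GV}}]\label{lem:test}
For densities $g_0,g_1$ with $d=d_H(g_0,g_1)$, there is a test $\varphi$ based on $\bY^n$ such that $\E_0\varphi\le e^{-nd^2/8}$, and $\E_g(1-\varphi)\le e^{-nd^2/8}$ whenever $d_H(g,g_1)<d/2$.
\end{lemma}

\section{Convergence Theorems}\label{sec:3}

Our main result is the following.

\begin{theorem}\label{th:main}
Assume {\rm(W)}, and let $\eps_n=\eps_n(p,a)$ solve \eqref{eq:rate}.
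\begin{itemize}
\item[(1)] For each $p\ge1$ there are $R_0,c>0$, depending only on $w$ and $p$, such that for $R\ge R_0$, large $n$ and all $a\in[0,1/2]$,
\[
 \inf_{\hat g}\ \sup_{g_0\in\G_a^p(R)}\PP_0\big(d_H(\hat g,g_0)\ge c\,\eps_n\big)\ge\frac18 .
\]
The infimum is over all estimators, including randomized ones.
\item[(2)] There are priors $\pi_n$, depending only on $w$ and $n$, that attain the rate $\eps_n$ on $\G_a^p(R)$ for every $p\ge1$ and every $R$, uniformly in $a\in[0,1/2]$.
\end{itemize}
Consequently, $\inf_{\hat g}\sup_{g_0\in\G^p_a(R)}\E_0\,d_H^2(\hat g,g_0)\asymp\eps_n^2$ for $R\ge R_0$.
\end{theorem}

A draw from a posterior is a randomized estimator, so part (1) limits every prior. We prove it in Section \ref{sec:lower}. Part (2) is Theorem \ref{th:S}, which rests on the oracle inequality of Section \ref{sec:oracle}.

\subsection{The minimax lower bound}\label{sec:lower}

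\begin{proof}[Proof of Theorem \ref{th:main}(1)]
Write $t=\eps_n^2$, $\Lambda=\Lambda_{a,t}$ and $N=nt=\int\Lambda$. Fix disjoint compact intervals $U_1,U_2\subset I$ and smooth $\psi_i\ge0$ supported in $U_i$ with $\int\psi_iw=1$. Put $R_0=1+\max_i\|\psi_i\|_{p,I}$. One of the two intervals, called $U$, satisfies $\int_U\Lambda\le N/2$. Let $\psi$ be the corresponding function.

(1) \emph{Cells.} Remove $U$ from the tail and bulk intervals of Lemma \ref{lem:zones}. This leaves $O(\log n)$ intervals, over which $\Lambda$ has total integral at least $N/2-1$. From each, cut as many disjoint bounded intervals $J$ with $\int_J\Lambda=4$ as possible. By \eqref{eq:poly}, the number $m$ of these cells satisfies $N/16\le m\le N/4$ for large $n$.

Let $w_J=\int_Jw$. There is a smooth $\phi_J$, supported in $J$, with $0\le\phi_J\le1$ and
\begin{equation}\label{eq:bump}
 \int\phi_J^2w\gtrsim w_J,\qquad \|\phi_J\|_{p,I}^2\lesssim w_J\max\{1,|J|^{-2p}\}.
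\end{equation}
In the bulk, rescale a fixed bump function. In the tail, $|J|\ge4$, $w_J=4t/n$ and $w\le t/n$. There we take $\phi_J=1$ except within distance $1$ of the endpoints of $J$, with derivatives up to order $p$ bounded by a constant. Then $\int\phi_J^2w\ge w_J/2$.

(2) \emph{Hypotheses.} For a constant $\kappa\in(0,1/8]$, put
\[
 \delta_J=\kappa\max\Big\{\Big(\frac a{nw_J}\Big)^{1/2},\ \frac1{nw_J}\Big\}.
\]
We claim that
\begin{equation}\label{eq:cost}
 \delta_J^2\|\phi_J\|_{p,I}^2\lesssim\kappa^2\max\Big\{\frac an,\frac1{n^2w_J}\Big\}\max\{1,|J|^{-2p}\}\lesssim\frac{\kappa^2}N .
\end{equation}
In the tail this follows from $w_J=4t/n$ and $at\le1$. In the bulk, $|J|^{-1}\asymp\Lambda(x)\ge1$ and $w_J\asymp w(x)/\Lambda(x)$ for $x\in J$. The claim then follows from $a\Lambda^{2p}\le1/t$ and $\Lambda^{2p+1}\le nw/t$.

For $\omega\in\{0,1\}^m$, let $u_\omega=\sum_J\omega_J\delta_J\phi_J$ and $\mu_\omega=\int u_\omega w$. The supports are disjoint, so by \eqref{eq:cost} we can fix $\kappa$ such that $0\le\mu_\omega\le\|u_\omega\|_{p,I}\le1/4$. Then $1-a-\mu_\omega\ge1/4$, and
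\[
 g_\omega=a+(1-a-\mu_\omega)\psi+u_\omega\in\G_a^p(R_0).
\]

(3) \emph{Distances.} Suppose $\omega$ and $\omega'$ differ only at $J$. The definition of $\delta_J$ gives
\[
 \frac{\kappa^2}{nw_J}\le\min\{\delta_J,\delta_J^2/a\}\le\frac\kappa{nw_J}.
\]
The function $(\sqrt{a+\delta_J\phi_J}-\sqrt a)^2$ is at most this minimum, and at least $\phi_J^2/8$ times it. Hence the contribution of $J$ to $d_H^2(g_\omega,g_{\omega'})$ lies between $c'/n$ and $\kappa/n$, for a constant $c'>0$. The contribution of $U$ is at most
\[
 (\mu_\omega-\mu_{\omega'})^2\int\psi w\le(\delta_Jw_J)^2\le\kappa^2/n .
\]
So $n\,d_H^2(g_\omega,g_{\omega'})\le2\kappa\le1/4$, and the two laws of $\bY^n$ are at total variation distance at most $1/2$.

Given $\hat g$, let $\hat\omega_J$ indicate which of $\sqrt a$ and $\sqrt{a+\delta_J\phi_J}$ is closer to $\sqrt{\hat g}$ in $L_2(J,w)$. If $\omega$ is uniform on $\{0,1\}^m$, each $\hat\omega_J$ is wrong with probability at least $1/4$. Therefore at least $m/8$ of them are wrong with probability at least $1/8$. Each wrong cell contributes at least $c'/(4n)$ to $d_H^2(\hat g,g_\omega)$. Since $m\ge n\eps_n^2/16$, the result follows.
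\end{proof}

\subsection{Convergence theorem for lifted Gaussian priors}\label{sec:oracle}

A Gaussian series takes negative values, so it has to be transformed into a density.

\begin{definition}[lifted Gaussian prior]\label{def:prior}
A \emph{model} $m$ consists of a \emph{floor} $v>0$ with $\int vw<\infty$ and of functions $\phi_1,\dots,\phi_d$ with $0<\|\phi_j\|_{w/v}<\infty$. For $\xi\in\R^d$, put
\[
 f_\xi=\sum_j\xi_j\phi_j,\qquad F_\xi=\max\{f_\xi,v\},\qquad Z_\xi=\int F_\xi w,\qquad g_\xi=F_\xi/Z_\xi .
\]
The \emph{penalty} of the model is
\[
 D_m=\log\det(\mathrm{Id}+nG),\qquad G_{ij}=\int\phi_i\phi_j\,\frac wv .
\]
Given a finite family $\M$ of models, define a measure on pairs $(m,\xi)$ by
\[
 \tilde\pi(m,d\xi)=e^{-D_m}\,\mathbf 1\{Z_\xi\ge1/4\}\,\mathcal N(0,\mathrm{Id})(d\xi).
\]
The \emph{lifted Gaussian prior} $\pi$ is the law of $g_\xi$ when $\tilde\pi$ is normalized to a probability.
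\end{definition}

Here $Z_\xi<\infty$ by the Cauchy--Schwarz inequality. Also $\tilde\pi\ne0$, because $Z_\xi$ is continuous and unbounded in $\xi$. The next theorem assumes nothing about $g_0$ and leaves no entropy or sieve condition to verify.

\begin{theorem}\label{th:oracle}
Let $\pi$ be a lifted Gaussian prior and $g_0$ any density. Put
\begin{equation}\label{eq:C}
 \C(g_0)=\log(e|\M|)+\inf_{m,\xi}\Big\{n\|f_\xi-g_0\|_{w/v}^2+n\|(v-g_0)_+\|_{w/v}^2+|\xi|^2+D_m\Big\}.
\end{equation}
Then for every $n\ge1$ and $y\ge\C(g_0)$,
\begin{equation}\label{eq:oracle}
 \E_0\,\pi\big(d_H^2(g,g_0)>2^{13}y/n\mid\bY^n\big)\le5e^{-y}.
\end{equation}
Moreover, the posterior mean satisfies $\E_0\,d_H^2(\hat g_n,g_0)\le2^{15}\C(g_0)/n$.
\end{theorem}

\begin{proof}
Since $d_H^2\le2$, we may assume $y\le n/2$. Note that $|\M|\le e^y$. Write $\Lik=\prod_ig_\xi(Y_i)/g_0(Y_i)$.

(1) \emph{The denominator.} Let $\chi=\int(F_\xi-g_0)^2F_\xi^{-1}w$. Expanding the square gives
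\[
 \int\frac{g_0^2}{g_\xi}\,w=Z_\xi(\chi+2-Z_\xi)\le(1+\chi/2)^2\le e^\chi .
\]
Hence $\E_0\Lik^{-1}\le e^{n\chi}$. Put $\Gamma=\int e^{-n\chi}d\tilde\pi$. By the Cauchy--Schwarz inequality, $\Gamma^2\le\int\Lik\,d\tilde\pi\int\Lik^{-1}e^{-2n\chi}d\tilde\pi$. Dividing and taking expectations, we obtain
\begin{equation}\label{eq:inv}
 \E_0\Big(\int\Lik\,d\tilde\pi\Big)^{-1}\le\Gamma^{-1}.
\end{equation}

To bound $\Gamma$ from below, observe that $F_\xi\ge v$ and $(F_\xi-g_0)^2\le(f_\xi-g_0)^2+(v-g_0)_+^2$. Thus
\[
 \chi\le\|f_\xi-g_0\|^2_{w/v}+\|(v-g_0)_+\|^2_{w/v}.
\]
Take the model that is optimal in \eqref{eq:C}. For standard Gaussian $\xi$, completing the square gives
\[
 \E\exp\big(-n\|f_\xi-g_0\|_{w/v}^2\big)=\det(\mathrm{Id}+2nG)^{-1/2}\exp\Big(-\min_\xi\big\{n\|f_\xi-g_0\|_{w/v}^2+\tfrac12|\xi|^2\big\}\Big).
\]
The determinant factor is at least $e^{-D_m}$, so $e^{-D_m}\E e^{-n\chi}\ge e^{-2y}$. If $Z_\xi<1/4$, then $\chi\ge(Z_\xi-1)^2/Z_\xi\ge2$ by the Cauchy--Schwarz inequality. Therefore $\Gamma\ge e^{-2y}-e^{-2n}\ge e^{-2y}/2$. By \eqref{eq:inv} and Markov's inequality,
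\begin{equation}\label{eq:den}
 \PP_0\Big(\int\Lik\,d\tilde\pi<e^{-3y}\Big)\le2e^{-y}.
\end{equation}

(2) \emph{A sieve.} In each model, rotate $\xi$ so that $nG=\mathrm{diag}(\lambda_i)$. Let $S$ be the set of pairs $(m,\xi)$ with
\[
 D_m\le6y\qquad\text{and}\qquad\sum_i\frac{\lambda_i}{1+\lambda_i}\,\xi_i^2\le30y .
\]
For $0\le u<1$ we have $\E e^{u\xi_i^2/4}=(1-u/2)^{-1/2}\le(1-u)^{-1/4}$. So in a model with $D_m\le6y$, the second condition fails with probability at most $e^{(D_m-30y)/4}\le e^{-6y}$. Every other model has $\tilde\pi$-mass at most $e^{-6y}$. Hence $\tilde\pi(S^c)\le e^{-5y}$.

(3) \emph{Covering the sieve.} On $S$,
\[
 \sum_{\lambda_i\le1}\lambda_i\xi_i^2\le60y,\qquad\sum_{\lambda_i>1}\xi_i^2\le60y .
\]
The vector $(\sqrt{\lambda_i}\xi_i)_{\lambda_i>1}$ thus lies in the ellipsoid with semi-axes $\sqrt{60y\lambda_i}$, which contains the ball of radius $\sqrt{60y}$. By comparing volumes, this ellipsoid has a $\sqrt{60y}$-net of size at most
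\[
 \prod_{\lambda_i>1}3\sqrt{\lambda_i}\le\prod_i(1+\lambda_i)^2\le e^{12y}.
\]
Set the other coordinates of the net points to zero and take the union over models. We obtain at most $e^{13y}$ centers such that each $(m,\xi)\in S$ has a center $(m,\xi')$ with $n\|f_\xi-f_{\xi'}\|^2_{w/v}\le120y$. Now $|\sqrt{F_\xi}-\sqrt{F_{\xi'}}|\le|f_\xi-f_{\xi'}|/(2\sqrt v)$. If $Z_\xi\ge1/4$, it follows that
\[
 d_H(g_\xi,g_{\xi'})\le2Z_\xi^{-1/2}\big\|\sqrt{F_\xi}-\sqrt{F_{\xi'}}\big\|_w\le2\|f_\xi-f_{\xi'}\|_{w/v}\le\delta:=\sqrt{480y/n}.
\]

(4) \emph{Testing.} Apply Lemma \ref{lem:test} to each center at distance more than $3\delta$ from $g_0$, and let $\varphi$ be the maximum of these tests. Each has errors at most $e^{-9n\delta^2/8}=e^{-540y}$. Hence $\E_0\varphi\le e^{-y}$, and
\[
 \E_0\Big[(1-\varphi)\int_{\{d_H(g_\xi,g_0)>4\delta\}}\Lik\,d\tilde\pi\Big]\le\tilde\pi(S^c)+|\M|e^{-540y}\le2e^{-5y}.
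\]
Together with \eqref{eq:den}, this bounds the expected posterior mass of $\{d_H>4\delta\}$ by $e^{-y}+2e^{-y}+2e^{-2y}$. Since $16\cdot480\le2^{13}$, \eqref{eq:oracle} follows. For the last assertion, integrate \eqref{eq:oracle} over $y\ge\C(g_0)\ge1$ and use the convexity of $d_H^2(\cdot,g_0)$.
\end{proof}

Thus a lifted Gaussian prior attains a rate $\eps_n$ on a class as soon as $\C(g_0)\lesssim n\eps_n^2$ on that class.

\section{Construction of Sieve Priors}\label{sec:4}

The penalty is the main term to estimate. The degree of a polynomial can be far larger than the number of parameters that the data resolve, so counting coefficients is not enough.

Let $H>0$ and $Q\ge0$ be quadratic forms on a finite-dimensional space. Write $D(Q|H)=\sum_i\log(1+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $Q$ relative to $H$. For linearly independent $\phi_j$, the penalty $D_m$ equals $D(Q|H)$ with $Q(f)=n\|f\|^2_{w/v}$ and $H(f_\xi)=|\xi|^2$. We use the following standard properties. The quantity $D(Q|H)$ is increasing and subadditive in $Q$, decreasing in $H$, and at most the trace $\sum_i\lambda_i$. Also, $D(cQ|H)\le cD(Q|H)$ for $c\ge1$.

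For $J=(x_-,x_+)$, let $s_J(x)=(x-x_-)(x_+-x)/|J|^2$, so that $0\le s_J\le1/4$ on $J$.

\begin{lemma}\label{lem:det}
Let $H>0$ and $Q\ge0$ be quadratic forms on the space $\mathcal P_k$ of polynomials of degree at most $k$. Suppose that, for an integer $r\ge1$, finitely many bounded intervals $J$ and positive numbers $\omega_J,\kappa_J,L_J$,
\[
 H(f)\ge\sum_J\omega_J\int_J\big(f^2+\kappa_J^{2r}s_J^r|f^{(r)}|^2\big),\qquad Q(f)\le\sum_J\omega_JL_J^{2r}\int_Jf^2 .
\]
Then $D(Q|H)\le C_r\sum_J\{\log(1+L_J)+L_J|J|/\kappa_J\}$, where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Let $c_{J,j}$ be the coefficients of $f$ in the orthonormal Legendre basis of $L_2(J)$. The derivatives of Legendre polynomials of order $r$ are orthogonal for the weight $s_J^r$, and
\[
 \int_Js_J^r|f^{(r)}|^2=|J|^{-2r}\sum_{j\ge r}\frac{(j+r)!}{(j-r)!}\,c_{J,j}^2\ge|J|^{-2r}\sum_{j\ge r}(j-r+1)^{2r}c_{J,j}^2 .
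\]
By the min--max principle, the eigenvalues can only increase if the $c_{J,j}$ are treated as free variables. Both bounding forms are then diagonal. With $u_J=L_J|J|/\kappa_J$, this gives
\[
 D(Q|H)\le\sum_J\Big\{r\log(1+L_J^{2r})+\sum_{i\ge1}\log\big(1+(u_J/i)^{2r}\big)\Big\}.
\]
The inner series is at most $u_J\int_0^\infty\log(1+x^{-2r})\,dx$.
\end{proof}

Below, $\T_n=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$.

\subsection{A sieve prior for general weights}

Let $n\ge n_0(w)$. To each $(p,b,t)\in\{1,\dots,n\}\times\T_n^2$ we attach a model. Write $\Lambda=\Lambda_{b,t}$ and $E=E_t$. The floor is
\begin{equation}\label{eq:floor}
 v=t^{-1}\max\{\Lambda,1\}^{-2p}.
\end{equation}
By Definition \ref{def:Lambda},
\begin{equation}\label{eq:floorprop}
 b\le v\le1/t,\qquad v=1/t\ \text{ off }E,\qquad\text{and at each point }v=b\text{ or }nvw=\Lambda .
\end{equation}
Let $P_0,P_1,\dots$ be the polynomials obtained by orthonormalizing $1,x,x^2,\dots$ in $W^p_{2,w}(E)$. They exist because $E$ is bounded. The Gaussian series is
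\begin{equation}\label{eq:series}
 f_\xi=(nt)^{-1/2}\,\mathbf 1_E\sum_{j=0}^k\xi_jP_j .
\end{equation}
Here $k$ is any integer for which the orthogonal projection $\Pi_k$ of $W^p_{2,w}(E)$ onto $\mathcal P_k$ satisfies
\begin{equation}\label{eq:degree}
 \int_E(f-\Pi_kf)^2w\le n^{-2}\|f\|_{p,E}^2\qquad\text{for all }f\in W^p_{2,w}(E).
\end{equation}

Every sufficiently large $k$ has this property. Indeed, on the bounded interval $E$ the weight is integrable and bounded away from zero. Approximating $f^{(p)}$ by polynomials in $L_2(E,w)$ and integrating $p$ times shows that polynomials are dense in $W^p_{2,w}(E)$. So $\Pi_k\to\mathrm{Id}$ strongly. The embedding $\iota$ of $W^p_{2,w}(E)$ in $L_2(E,w)$ is compact by the Arzel\`a--Ascoli theorem. Hence $\|\iota(\mathrm{Id}-\Pi_k)\|=\|(\mathrm{Id}-\Pi_k)\iota^*\|\to0$.

Let $\pi_n^{\rm S}$ be the lifted Gaussian prior of this family. It depends only on $w$ and $n$.

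\begin{theorem}\label{th:S}
Under {\rm(W)}, the priors $\pi_n^{\rm S}$ attain the rate $\eps_n(p,a)$ on $\G^p_a(R)$ for every $p\ge1$ and every $R$, uniformly in $a\in[0,1/2]$.
\end{theorem}

\begin{proof}
Let $g_0\in\G_a^p(R)$ and let $n$ be large. Choose the model with the true $p$, with $t\in[\eps_n^2,2\eps_n^2]$, and with $b$ the largest element of $\T_n$ not exceeding $\max\{a,2/n\}$. Then $b\ge a/2$, so $\int\Lambda\le2n\eps_n^2$. Since $\log|\M|\lesssim\log n$, it suffices to bound the four terms of the infimum in \eqref{eq:C} by $O(nt)$.

(1) \emph{Approximation.} Choose $\xi$ such that $f_\xi=\mathbf 1_E\Pi_kg_0$. Then $|\xi|^2=nt\|\Pi_kg_0\|^2_{p,E}\le ntR^2$. By \eqref{eq:floorprop}, \eqref{eq:degree} and $b\ge1/n$,
\[
 n\|f_\xi-g_0\|_{w/v}^2\le n^2\int_E(\Pi_kg_0-g_0)^2w+nt\int_{I\setminus E}g_0^2w\le(1+nt)R^2 .
\]

(2) \emph{The lift.} We always have $(v-g_0)_+^2/v\le v$. Where $v=b$, the left side vanishes if $b\le a$ and is at most $2/n$ otherwise. By \eqref{eq:floorprop},
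\[
 n\|(v-g_0)_+\|^2_{w/v}\le2+\int\Lambda\lesssim nt .
\]

(3) \emph{The penalty.} By \eqref{eq:floor} and \eqref{eq:series}, $D_m=D(Q|H)$ for the forms
\[
 H(f)=\|f\|_{p,E}^2,\qquad Q(f)=\int_Ef^2\Lambda^{2p}w
\]
on $\mathcal P_k$. Note that $\Lambda^{2p}\le(bt)^{-1}\le n^2$. We split $Q$ into its bulk and peak parts.

For the bulk part, apply Lemma \ref{lem:det} to the intervals of Lemma \ref{lem:zones}(2), with $r=p$, $\omega_J=\inf_Jw$, $\kappa_J=1$ and $L_J=2\sup_J\Lambda$. The result is $O(\log^2n+\int\Lambda)$.

For an interval $J$ of the peak, let $w_J=\int_Jw$ and $\bar f=w_J^{-1}\int_Jfw$. The contribution of $J$ to $Q(f)$ is at most
\[
 n^2w_J\bar f^{\,2}+n^2\int_J(f-\bar f)^2w .
\]
The first form has rank one and is at most $n^2H(f)$, so it contributes at most $\log(1+n^2)$ to $D$. For $x,x'\in J$,
\[
 |f(x)-f(x')|^2\le|J|\int_J|f'|^2\le n^{-2}H(f).
\]
Hence the trace of the second form is
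\[
 n^2\int_J\sup_{H(f)\le1}(f(x)-\bar f)^2\,w(x)\,dx\le1 .
\]
Altogether, $D_m\lesssim\log^2n+\int\Lambda\lesssim nt$ by \eqref{eq:poly}. Theorem \ref{th:oracle} completes the proof.
\end{proof}

\subsection{A sieve prior with independent coefficients}

Suppose now that all moments of $w$ are finite. Let $q_j$ be its orthogonal polynomials and $\gamma_j=\int q_j^2w$. Consider the models
\begin{equation}\label{eq:diag}
 f=\sum_{j=0}^n\eta_jq_j,\qquad\eta_j\overset{\rm ind}{\sim}\mathcal N\big(0,\ \tau(1+j)^{-r}\gamma_j^{-1}\big),\qquad v=\max\{b,\ t\,w^{-1/2}\},
\end{equation}
indexed by
\[
 r\in\{1,\dots,n\},\qquad\tau\in\{2^i\mid i\in\mathbb Z,\ |i|\le n\},\qquad b\in\T_n,\qquad t\in\T_n\cup\{0\}.
\]
The floors are admissible because a finite second moment implies $\int w^{1/2}<\infty$. Again $\log|\M|\lesssim\log n$. Let $\pi_n^{\rm D}$ be the lifted Gaussian prior of this family.

\begin{theorem}\label{th:D}
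\leavevmode
\begin{itemize}
\item[(1)] Let $w$ be any weight with finite moments, and let $s>0$ be real. On the class of densities $g_0=\sum_j\theta_jq_j\ge a$ with $\sum_j(1+j)^{2s}\gamma_j\theta_j^2\le R^2$, the priors $\pi_n^{\rm D}$ attain the rate
\[
 \min\Big\{n^{-\frac s{2s+2}},\ a^{-\frac1{4s+2}}\,n^{-\frac s{2s+1}}\Big\}.
\]
\item[(2)] Let $w$ be a Jacobi weight on $(-1,1)$, the Laguerre weight $e^{-x}$ on $(0,\infty)$, or the Hermite weight $w\propto e^{-x^2}$ on $\R$. Then $\pi_n^{\rm D}$ attains the rate $\eps_n(p,a)$ on $\G_a^p(R)$ for every $p\ge1$ and every $R$.
\end{itemize}
Both statements hold uniformly in $a\in[0,1/2]$.
\end{theorem}

For part (2) we use a classical consequence of the orthogonality of the derivatives $q_j^{(r)}$; see \citet[Chapters 3 and 7]{STW}. Let $(\sigma(x),\nu)$ equal $(1-x^2,2)$, $(x,1)$ and $(1,1)$ in the Jacobi, Laguerre and Hermite cases, respectively. If $\int\sigma^l|f^{(l)}|^2w<\infty$ for $0\le l\le r$, then $f=\sum_j\theta_jq_j$ satisfies
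\begin{equation}\label{eq:SL}
 H_r(f):=\int\big(f^2+\sigma^r|f^{(r)}|^2\big)w\asymp\sum_j(1+j)^{\nu r}\gamma_j\theta_j^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:D}(1)]
Put $\bar a=\max\{a,n^{-s/(s+1)}\}$ and $k=(n/\bar a)^{1/(2s+1)}$. The square of the stated rate is $k/n$, and $n^{1/(2s+1)}\le k\le n^{1/(s+1)}$. Choose
\[
 r=\lceil2s\rceil+1,\qquad\tau\asymp k^{r-2s-1},\qquad b\in(\bar a/2,\bar a],\qquad t=0,
\]
and let $f_\xi=\sum_{j+1\le k}\theta_jq_j$. Then
\[
 n\|f_\xi-g_0\|^2_{w/v}\le nb^{-1}k^{-2s}R^2\lesssim k,\qquad|\xi|^2\le\tau^{-1}k^{r-2s}R^2\lesssim k .
\]
The lift term vanishes if $\bar a=a$. Otherwise it is at most $nb\le n^{1/(s+1)}=k$. Finally, $n\tau/b\asymp k^r$ and $r\ge2$, so
\[
 D_m\lesssim\sum_{j\ge1}\log\big(1+(k/j)^r\big)\lesssim k .
\]
Thus $\C(g_0)\lesssim k$, and Theorem \ref{th:oracle} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:D}(2)]
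For Jacobi weights, \eqref{eq:SL} places $\G_a^p(R)$ in a class of part (1) with $s=p$. The resulting rate agrees with Lemma \ref{lem:light}.

Now consider the Laguerre weight ($\lambda=1$) and the Hermite weight ($\lambda=2$). Take $\bar a,A,T,\rho$ from Lemma \ref{lem:light}, and put $\ell=(\bar a\rho)^{-1/(2p)}$. Direct computation gives
\begin{equation}\label{eq:rel}
 \ell T=n\rho\lesssim n^{1/(p+1)}\le\sqrt n,\qquad\bar a/\rho\le A^2 .
\end{equation}
We must show that $\C(g_0)\lesssim n\rho$ for $g_0\in\G_a^p(R)$.

(1) \emph{The lift.} Choose $b\in(\bar a/2,\bar a]$ and $t\in(\rho/2,\rho]$. If $b>a$, then $A=T=1$ and $b\le\bar a=\rho$. Hence
\[
 \|(v-g_0)_+\|_{w/v}^2\le b\,\mathbf 1\{b>a\}+t\int w^{1/2}\lesssim\rho .
\]
Moreover, by \eqref{eq:rel},
\begin{equation}\label{eq:L}
 1/v\le2\rho L^{2p},\qquad\text{where }L(x)=\ell\min\big\{1,(A^4w(x))^{1/(4p)}\big\}.
\end{equation}

(2) \emph{Smoothing.} Put $(r,M)=(p,1)$ in the Hermite case and $(r,M)=(p+1,\,T^{p+1}\ell^2)$ in the Laguerre case. We construct a function $h$, to which \eqref{eq:SL} applies, such that
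\begin{equation}\label{eq:h}
 H_r(h)\lesssim M,\qquad\int(h-g_0)^2L^{2p}w\lesssim1 .
\end{equation}
In the Hermite case, take $h=g_0$.

In the Laguerre case, write $W^p_2$ for the unweighted Sobolev space. Extend $g_0$ to $(-1,\infty)$ by a bounded extension operator from $W_2^p(0,1)$ to $W_2^p(-1,1)$. Take a smooth $\zeta$ supported in $(-1,1)$ whose integer translates sum to one, and put $u_i=\zeta(\cdot-i)g_0$ for $i\ge0$. Then $g_0=\sum_iu_i$ on $I$, and $\sum_ie^{-i}\|u_i\|^2_{W_2^p}\lesssim1$. Let $\ell_i=L(i)$. Since $A\le e^T$,
\begin{equation}\label{eq:li}
 \ell_i\le\ell\min\{1,e^{(4T-i)/(4p)}\}.
\end{equation}
Fix a smooth kernel $\mathcal K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,p-1$. Let $h_i$ be the convolution of $u_i$ with $\ell_i\mathcal K(\ell_i\,\cdot)$ if $\ell_i\ge1$, and let $h_i=0$ otherwise. In both cases $h_i$ is supported in $[i-2,i+2]$, and
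\[
 \|h_i-u_i\|_{L_2}\lesssim\ell_i^{-p}\|u_i\|_{W_2^p},\qquad\|h_i\|_{W_2^{p+1}}\lesssim\ell_i\|u_i\|_{W_2^p}.
\]
On $[i-2,i+2]\cap I$ we have $w\asymp e^{-i}$ and $L\asymp\ell_i$. The supports have bounded overlap, so the finite sum $h=\sum_ih_i$ satisfies the second bound in \eqref{eq:h}. It also satisfies $H_r(h)\lesssim\sup_i(1+i)^r\ell_i^2$, which is $O(T^r\ell^2)$ by \eqref{eq:li}.

(3) \emph{Approximation.} Choose $\tau\asymp M/(n\rho)$, and let $f_\xi$ be the expansion of $h$ truncated at degree $n$. By \eqref{eq:SL} and \eqref{eq:h}, $|\xi|^2\lesssim M/\tau\asymp n\rho$. By \eqref{eq:SL} and \eqref{eq:rel},
\[
 \int(f_\xi-h)^2L^{2p}w\lesssim\ell^{2p}Mn^{-r}\le(\ell^2T/n)^r\lesssim1 .
\]
With \eqref{eq:L} and \eqref{eq:h}, this gives $n\|f_\xi-g_0\|^2_{w/v}\lesssim n\rho$.

(4) \emph{The penalty.} By \eqref{eq:SL} and \eqref{eq:L}, $D_m\lesssim D(Q|H_r)$ on $\mathcal P_n$, where $Q(f)=M\int f^2L^{2p}w$. The numbers $M,\ell,A$ are bounded by fixed powers of $n$. So there is an integer $X\asymp\log n$ such that $ML^{2p}\le1/n$ for $|x|>X$. This part of $Q$ has trace at most $(n+1)/n$. It remains to treat $|x|\le X$, where we apply Lemma \ref{lem:det} with $\omega_J=\inf_Jw$.

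In the Hermite case, use $2X^2$ intervals of length $1/X$. On each, $w$ and $L$ vary by a bounded factor. With $\kappa_J=1$ and $L_J\asymp\sup_JL$, the lemma and \eqref{eq:Theta} give
\[
 D_m\lesssim\log^3n+\int L\lesssim\log^3n+\ell T .
\]
In the Laguerre case, use $J=(i,i+1)$ for $0\le i<X$. There $x\ge(1+i)s_J(x)$, so we may take $\kappa_J=\sqrt{1+i}$ and $L_J\asymp(M\ell_i^{2p})^{1/(2r)}=\sqrt T\,\ell\,(\ell_i/\ell)^{p/r}$. By \eqref{eq:li},
\[
 D_m\lesssim\log^2n+\sqrt T\,\ell\sum_{i\ge0}\frac{\min\{1,e^{(4T-i)/(4r)}\}}{\sqrt{1+i}}\lesssim\log^2n+\ell T .
\]
In both cases $D_m\lesssim n\rho$, by \eqref{eq:rel} and \eqref{eq:poly}. Theorem \ref{th:oracle} completes the proof.
\end{proof}

\begin{remark}
Condition \eqref{eq:LL} is the case $s=7p/2$ of Theorem \ref{th:D}(1). With no lower bound on $g_0$ and no knowledge of $p$, the posterior then converges at the rate $n^{-7p/(14p+4)}$. This is polynomially faster than the rate $n^{-p/(2p+1)}=n^{-7p/(14p+7)}$ in Theorem 4.1 of \citet{LL}. Their rate is obtained already for $s=2p$. For Jacobi weights and large $R$, it cannot be improved on that larger class, by \eqref{eq:SL} and Theorem \ref{th:main}(1) with smoothness $2p$.
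\end{remark}

\section{Explicit rates}\label{sec:5}

The first two rows of Table \ref{tab} follow from Lemma \ref{lem:light}. That lemma also shows that, for light tails, a lower bound $a$ improves the rate exactly when $a\gg n^{-p/(p+1)}$. In this section $a\in[0,1/2]$ is fixed. We first identify the cases in which the classical rate holds.

\begin{corollary}\label{cor:iff}
Under {\rm(W)}, $\eps_n=O(n^{-p/(2p+1)})$ if and only if $I$ is bounded and $a>0$.
\end{corollary}

\begin{proof}
Sufficiency follows from Lemma \ref{lem:light}. Conversely, suppose $\eps_n^2\le t:=Cn^{-2p/(2p+1)}$. Then $\int\Lambda_{a,t}\le nt=Cn^{1/(2p+1)}$. At each point of $I$, the function $n^{-1/(2p+1)}\Lambda_{a,t}$ tends to $(aC)^{-1/(2p)}\in(0,\infty]$. Fatou's lemma gives $|I|(aC)^{-1/(2p)}\le C$.
\end{proof}

\begin{remark}
In all other cases, Theorem \ref{th:main}(1) shows that no prior yields $n^{-p/(2p+1)}$ uniformly on $\G_a^p(R)$ for $R\ge R_0$. Two steps in \citet{LL} account for the discrepancy. They apply the entropy bound of order $u^{-1/p}$ for Sobolev balls on a bounded interval to general weights. Also, in their Lemma 3.4, the inequality $d_H^2(g,g')\le\|g-g'\|_w$ bounds Hellinger entropy at radius $u$ only by $L_2$ entropy at radius $u^2$, whereas a larger radius is used.
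\end{remark}

\begin{corollary}\label{cor:heavy}
Assume {\rm(W)}. If $I$ is unbounded and $w(x)\asymp|x|^{-\alpha}$ as $|x|\to\infty$ for some $\alpha>1$, then $\eps_n$ has the order given in the last three rows of Table \ref{tab}.
\end{corollary}

\begin{proof}
Let $1/n\le t\le1$ and $B=n/t$. For $a=0$, splitting the integral at $|x|=B^{1/\alpha}$ gives
\[
 \int\Lambda_{0,t}\asymp B^{\frac1{2p+1}}\int_1^{B^{1/\alpha}}x^{-\frac\alpha{2p+1}}\,dx+B^{1/\alpha}.
\]
This has order $B^{1/(2p+1)}$, $B^{1/\alpha}\log B$ or $B^{1/\alpha}$, according as $\alpha$ is greater than, equal to or less than $2p+1$.

For $a>0$, put $\ell=(at)^{-1/(2p)}$ and $X=(B\ell^{-2p-1})^{1/\alpha}\asymp(nt^{1/(2p)})^{1/\alpha}$. Then $X\to\infty$ and $X\le B^{1/\alpha}$. Splitting also at $|x|=X$ gives
\[
 \int\Lambda_{a,t}\asymp\ell X+B^{\frac1{2p+1}}\int_X^{B^{1/\alpha}}x^{-\frac\alpha{2p+1}}\,dx+B^{1/\alpha}.
\]
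In the same three cases this has order $\ell X$, $B^{1/\alpha}(1+\log\ell)$ or $B^{1/\alpha}$.

Each of these six expressions has order $nt$ when $t$ is the square of the corresponding entry of the table.
\end{proof}

For example, the Cauchy weight has minimax rate $n^{-1/6}$ for every $p\ge1$ and every $a\in[0,1/2]$. The prior $\pi_n^{\rm S}$ attains this rate, although the weight has no system of orthogonal polynomials.

\section{Discussion}\label{sec:6}

Equation \eqref{eq:rate} describes how smoothness, the lower bound and the weight together determine the Hellinger risk over a weighted Sobolev ball. Lifted Gaussian polynomial priors attain this risk adaptively. This answers, for these classes, the two questions of \citet{LL} on unknown smoothness and polynomial tails.

The results have three limitations. First, our priors depend on $n$, as do that of \citet{LL} and the adaptive prior of \citet{NP}. We do not know whether a Gaussian polynomial prior free of $n$ has the same exact rates. Second, the priors are supported on lifted polynomials, which need not themselves belong to $W^p_{2,w}$. Third, for a general weight the degree is specified by \eqref{eq:degree}, and we give no bound on it. For the classical weights in Theorem \ref{th:D}(2), degree $n$ suffices. It would be useful to know for which other weights the simpler prior \eqref{eq:diag} is minimax.

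\end{document}
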